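\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\def\B{\mathscr{B}}
\def\X{\mathscr{X}}
\def\V{\mathscr{V}}
\def\Sph{\mathscr{S}}
\def\C{\mathscr{C}}
\def\Rst{\mathscr{R}_{(s,t)}}
\def\F{\mathrm{F}}
\def\bbC{\mathbb{C}}
\def\bbP{\mathbb{P}}

\title{Rational Minimax Approximants with a Common Denominator:\\ A Short Proof of Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L.-H. Zhang and C. Zhang recently extended Walsh's existence theorem for rational minimax approximants to matrix-valued functions, with one denominator shared by all entries. We prove their theorem, under the same hypotheses, in two short steps. First, nested compact subsets of a sphere give a nonzero polynomial solution of the error inequality with the denominator cleared. Second, a solution of least degree has a denominator with no zero on the approximation set. The proof uses no complex function theory and no a priori bound on the approximants or their numerators. The second step also shows that discrete minimax errors converge to the minimax error on the whole set as the nodes become dense.
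\end{abstract}

\section{Introduction}\label{sec:intro}

Rational approximants of matrix-valued functions are often required to have a single scalar denominator, for instance in system modeling and in nonlinear eigenvalue problems \cite{ZGZ,ZZZH}. Existence of a best approximant is the first question about such a problem. It needs an argument because poles may approach the approximation set, or escape to infinity, while the error stays bounded.

Let $\B\subseteq\bbC$ be nonempty and let $F:\B\to\bbC^{s\times t}$ be continuous. Fix integers $d\ge0$ and $n_{ij}\ge0$ for $1\le i\le s$, $1\le j\le t$. Write $\bbP_n$ for the complex polynomials of degree at most $n$, and put
\[
\V=\{(P,q): P=[p_{ij}],\ p_{ij}\in\bbP_{n_{ij}},\ q\in\bbP_d\},
\qquad
\Rst=\{P/q:(P,q)\in\V,\ q\not\equiv0\}.
\]
The problem studied in \cite{ZZ,ZZZH} is
\begin{equation}\label{eq:problem}
\eta_{\infty,\B}:=\inf_{R\in\Rst}\ \sup_{x\in\B}\|F(x)-R(x)\|_{\F}^2,
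\end{equation}
where $\|\cdot\|_{\F}$ is the Frobenius norm. As in \cite{ZZ}, removable singularities of $R$ are filled in, and the error at a pole is $+\infty$.

For $s=t=1$, Walsh \cite{Walsh} proved that a finite infimum is attained when $\B$ is dense in itself, that is, has no isolated point. Zhang and Zhang \cite[Theorem 2.1]{ZZ} proved this for all $s$ and $t$. They apply Walsh's convergence theorems to each entry, and then recover the common denominator and the numerator degrees by the argument principle.

The scalar theory has a second, more elementary method: normalize the denominators of a minimizing sequence, bound the numerators, and pass to a limit of the coefficients. See \cite[Chapter 5]{Cheney} and \cite[Chapter 24]{Trefethen}, the treatments of generalized rational functions in \cite{Boehm,Goldstein,NS}, and the recent instance \cite[Proposition 2.1]{XZ}. Our proof is a simplification of this method. Clearing the denominator in the error inequality is also classical, and it is the starting point of the duality theory in \cite{ZYYZ}. The closest matrix-valued result is \cite[Theorem 2.1]{ZZZH}, which shows by the coefficient method that the cleared problem has a solution on a finite set. The denominator of that solution may vanish at a node, so it need not solve \eqref{eq:problem}.

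\medskip
{\bf Contributions}. Compactness of coefficients, the cleared inequality and cancellation of common factors all come from the work just cited. What we contribute is an arrangement of them in which the other steps become unnecessary.
\begin{enumerate}
\item[1)] We prove \cite[Theorem 2.1]{ZZ} at full strength from Cantor's intersection theorem and the factor theorem. Every nonzero pair $(P,q)$ is admitted, even one with $q\equiv0$, so compactness needs no estimate. One choice of least degree then excludes $q\equiv 0$, poles on $\B$ and removable singularities on $\B$ together.
\item[2)] As a by-product, we obtain convergence of the discrete minimax errors. For the optimal values, this answers the question on convergence raised in \cite[Section 6]{ZZ}.
\end{enumerate}

Section \ref{sec:existence} contains the proof and compares it with the earlier ones. Section \ref{sec:discrete} treats discretization, and Section \ref{sec:conclude} concludes.

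\medskip
{\bf Notation}. A \emph{pair} is an element $(P,q)$ of the finite-dimensional vector space $\V$. Its \emph{components} are the $st+1$ polynomials $p_{ij}$ and $q$. The \emph{degree} of a nonzero pair is the largest degree of its nonzero components. We denote by $\Sph$ the unit sphere of $\V$ for the Euclidean norm of all the coefficients; it is compact.

\section{The existence}\label{sec:existence}

\subsection{The theorem and its proof}

The following is \cite[Theorem 2.1]{ZZ}. The set $\B$ need not be closed or bounded, and $F$ need not be bounded.

\begin{theorem}\label{thm:existence}
Let $\B\subseteq\bbC$ be a nonempty set without isolated points, and let $F:\B\to\bbC^{s\times t}$ be continuous. Assume that $\|F-R\|_{\F}$ is bounded on $\B$ for some $R\in\Rst$. Then the infimum \eqref{eq:problem} is attained by some $\hat R=\hat P/\hat q\in\Rst$, and $\hat q$ can be taken to have no zero on $\B$.
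\end{theorem}

\begin{proof}
By hypothesis $\eta:=\eta_{\infty,\B}$ is finite. For $\lambda\ge0$, let $\C_\lambda$ be the set of pairs $(P,q)\in\V$ such that
\begin{equation}\label{eq:cleared}
\|q(x)F(x)-P(x)\|_{\F}^2\le\lambda\,|q(x)|^2
\end{equation}
for every $x\in\B$. This set is invariant under scalar multiplication. It is closed, since for each fixed $x$ both sides of \eqref{eq:cleared} are continuous in the coefficients.

\smallskip
\emph{Step 1: $\C_\eta$ contains a nonzero pair.}
If $\lambda>\eta$, some $R=P/q\in\Rst$ satisfies $\|F-R\|_{\F}^2\le\lambda$ on $\B$. Multiplying by $|q|^2$ shows that the nonzero pair $(P,q)$ lies in $\C_\lambda$. Hence the sets $\C_{\eta+1/k}\cap\Sph$, $k=1,2,\dots$, are nonempty, compact and decreasing, and so they have a common point. Letting $k\to\infty$ in \eqref{eq:cleared} shows that this point lies in $\C_\eta$.

\smallskip
\emph{Step 2: if $(\hat P,\hat q)$ is a nonzero pair of least degree in $\C_\eta$, then $\hat q$ has no zero on $\B$.}
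Suppose that $\hat q(a)=0$ with $a\in\B$. Then \eqref{eq:cleared} at $x=a$ gives $\hat P(a)=0$. By the factor theorem,
\[
(\hat P,\hat q)=(x-a)\,(P_1,q_1)
\]
for a nonzero pair $(P_1,q_1)\in\V$ of smaller degree. Dividing by $|x-a|^2$, we see that $(P_1,q_1)$ satisfies \eqref{eq:cleared} with $\lambda=\eta$ on $\B\setminus\{a\}$. It does so at $a$ as well, because $F$ is continuous and $a$ is not isolated in $\B$. Thus $(P_1,q_1)\in\C_\eta$, contrary to the choice of $(\hat P,\hat q)$.

\smallskip
In particular $\hat q\not\equiv0$, so $\hat R=\hat P/\hat q$ belongs to $\Rst$. Dividing \eqref{eq:cleared} by $|\hat q(x)|^2$ gives $\|F(x)-\hat R(x)\|_{\F}^2\le\eta$ for all $x\in\B$.
\end{proof}

\subsection{Comparison with the earlier proofs}

The proof in \cite{ZZ} takes limits of the individual quotients $p_{ij}/q$. This requires Walsh's convergence theorems \cite[Theorems I and II]{Walsh}, and the limits do not come with a common denominator. To restore it, that proof follows the zeros of the denominators, bounds the multiplicities of the limiting poles, and compares winding numbers to bound the numerator degrees. It then treats the exceptional points of the convergence. None of these steps occurs above. The common denominator and the degree bounds are part of the definition of $\V$, and the argument never leaves $\V$.

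The classical coefficient method is already much shorter than that, and it too can be adapted to \eqref{eq:problem}. Relative to it, the proof above saves three things.
\begin{enumerate}
\item[(i)] \emph{The a priori estimate.} If only $q$ is normalized, the numerators must be shown to be bounded. On a compact set this follows from a uniform bound on the approximants. No such bound exists when $F$ is unbounded, and one interpolates at $n_{ij}+1$ points instead, as in the Vandermonde estimate of \cite[Theorem 2.1]{ZZZH}. On $\Sph$ there is nothing to estimate.
\item[(ii)] \emph{The limit of quotients.} We do not pass to a limit of rational functions off an exceptional set. The quotient $\hat P/\hat q$ is formed only in the last line, when its denominator is known to have no zero on $\B$.
\item[(iii)] \emph{The separate check of admissibility.} Usually one inequality, of the form $|p|\le M|q|$, shows that the singularities of the limit are removable, and another bounds its error; compare \cite[Chapter 5]{Cheney} and \cite[Proposition 2.1]{XZ}. Here \eqref{eq:cleared} does both. The case $q\equiv0$, which the use of $\Sph$ allows, needs no argument of its own: such a $q$ has a zero on $\B$, so Step 2 covers it.
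\end{enumerate}

\section{Continuum and discrete minimax approximations}\label{sec:discrete}

This section is not needed for Theorem \ref{thm:existence}. Step 2 and the final division use no property of the number $\eta$. For continuous $F$ on a nonempty set $\B$ without isolated points, they therefore show that, for every real $\lambda\ge0$,
\begin{equation}\label{eq:criterion}
\C_\lambda\ne\{0\}\quad\Longrightarrow\quad\eta_{\infty,\B}\le\lambda .
\end{equation}
This gives the following corollary. Scalar results of this kind are classical; see Dunham \cite{Dunham68,Dunham77} for real approximation. We do not assume that the discrete infima are attained.

\begin{corollary}\label{cor:discrete}
Under the hypotheses of Theorem \ref{thm:existence}, let $\X_k\subset\B$ be nonempty finite sets with $\operatorname{dist}(x,\X_k)\to0$ for each $x\in\B$. Then $\eta_{\infty,\X_k}\to\eta_{\infty,\B}$.
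\end{corollary}

\begin{proof}
Since $\X_k\subset\B$, we have $\eta_{\infty,\X_k}\le\eta_{\infty,\B}$. Take any $\lambda>\liminf_k\eta_{\infty,\X_k}$. As in Step 1, for infinitely many $k$ there is a pair $(P_k,q_k)\in\Sph$ that satisfies \eqref{eq:cleared} on $\X_k$. Along a subsequence, these pairs converge to some $(P,q)\in\Sph$. Given $x\in\B$, choose $x_k\in\X_k$ with $x_k\to x$. Along the same subsequence,
\[
P_k(x_k)\to P(x),\qquad q_k(x_k)\to q(x),\qquad F(x_k)\to F(x),
\]
so $(P,q)$ satisfies \eqref{eq:cleared} at $x$. Thus $\C_\lambda\neq\{0\}$, and \eqref{eq:criterion} gives $\eta_{\infty,\B}\le\lambda$. Hence $\eta_{\infty,\B}\le\liminf_k\eta_{\infty,\X_k}$.
\end{proof}

The nodes must become dense in all of $\B$. Nodes filling only the boundary curve of a Jordan domain give the minimax error on that curve, which can be smaller than the error on the domain \cite[Section 4.2]{ZZ}.

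\section{Concluding remarks}\label{sec:conclude}

The existence theorem of \cite{ZZ} reduces to one intersection of nested compact sets and one division by $x-a$. The proof also shows where each hypothesis is used. Step 1 needs only a finite infimum, and holds for any function on any nonempty set. Continuity of $F$ and the absence of isolated points enter once, in Step 2, to extend an inequality to the single point $a$. With isolated points the theorem can fail \cite[Example 2.1]{ZZZH}. Finally, no special property of the Frobenius norm was used, so Theorem \ref{thm:existence} and Corollary \ref{cor:discrete} hold with the same proofs for every norm on $\bbC^{s\times t}$, including the spectral norm.

\end{document}
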